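# How many LIFT measures are jointly normal? Sharp bounds for many scoring rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Zhao showed that a LIFT measure of one scoring rule, estimated from $m$ independent validation subjects, is asymptotically normal. We study $p$ such estimates jointly, for arbitrarily dependent scoring rules. Suppose that the response rate, the contacted fractions and the asymptotic variances stay away from their degenerate values, and that the mean response, as a function of the score percentile, is Hölder of order $1/2$ at each cutoff. With $L=\log(pm)$, the error of the normal approximation over rectangles is $O((L^3/m)^{1/4})$ for *%response*, and $O((L^5/m)^{1/4})$ for *lift* and *%captured.response*. Both orders are attained, up to truncation at 1, once $p$ exceeds a fixed power of $m$. Joint normality therefore holds uniformly if and only if $\log p=o(m^{1/3})$ and $\log p=o(m^{1/5})$, respectively. We also find the thresholds for rougher mean responses, give an approximation for *%response* that needs no smoothness, and bound the coverage error of simultaneous confidence intervals.

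**Keywords:** Bahadur representation, confidence interval, high-dimensional central limit theorem, LIFT, local average, %response, validation data

## 1 Introduction

A scoring rule ranks subjects by how likely they are to respond to a campaign. Its LIFT measures describe the responders found among the top $100r\%$ of the ranking. Their sample versions are not averages of independent terms, because the cutoff is estimated too. Jiang and Zhao (2014, Proposition 2) accounted for this. When the conditional score densities are positive and continuously differentiable near the cutoff, they proved asymptotic normality with variance $m^{-1}\mathrm{var}[(Y-\Lambda)(aA+b)]$, in notation recalled below. They left the treatment of several scoring rules for future work.

One validation sample is often used to screen a very large number of models, tuning parameters or single features. A theorem for a fixed number of rules says nothing about the largest error in such a screen. We ask how many LIFT estimates can share the normal law of Jiang and Zhao, and how accurate that law is.

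For sums of bounded independent vectors this question was settled recently: the error over rectangles is $O((\log^3p/m)^{1/2})$, whatever the correlations (see Section 2.3). We show that LIFT estimates behave differently, for two reasons.

First, many rules can select the same population subset while ordering the subjects near its boundary differently. Their estimates have the same linear approximation, yet the best of them is systematically too large. Second, all estimates of *%response* move with the total number of responders. This common factor spreads out the distribution of their maximum and limits the damage. A *lift* estimate divides by that total, and loses the protection when the true lift is near 1. So measures that are equivalent as population quantities have different thresholds: $m^{1/3}$ and $m^{1/5}$, under the conditions in the abstract.

Section 2 defines the measures and reviews related work. Section 3 states the upper and lower bounds. Section 4 gives simultaneous confidence intervals. Section 5 describes the example that attains the bounds, and Section 6 discusses their scope. Proofs are in the Appendix.

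## 2 Lift measures

### 2.1 Notation and definitions

Let $Y\in\{0,1\}$ be the response and $\pi_0=EY$. Let $S_1,\dots,S_p$ be given scores with continuous distribution functions $F_j$; ties can be removed by random tie-breaking. Their joint distribution is arbitrary and may depend on $m$. The percentile $U_j=1-F_j(S_j)$ is uniform on $[0,1]$. Rule $j$ contacts a fraction $r_j\in(0,1)$, with action $A_j=I(U_j\le r_j)$. Its gain function
$$G_j(t)=E[Y I(U_j\le t)],\qquad t\in\mathbb R,$$
is nondecreasing and 1-Lipschitz. The parameter $\theta_j$ is one of:

(i) *%response* $=G_j(r_j)/r_j$;

(ii) *%captured.response* $=\kappa_j=G_j(r_j)/\pi_0$;

(iii) $\mathit{lift}_j=\kappa_j/r_j$;

(iv) *expected.profit* $=a_jG_j(r_j)+b_j\pi_0+$ a known constant, with known $a_j,b_j$, in units such that $|a_j|+|b_j|=1$.

### 2.2 Estimated LIFT measures

We observe $m\ge3$ iid copies of $(Y,S_1,\dots,S_p)$. Write $\tilde E$ for the sample mean and $\mathbb G=\sqrt m(\tilde E-E)$. Let $K_j(k)$ count the responders among the $k$ subjects with highest $S_j$, and put $k_j=\lfloor mr_j\rfloor$. The estimate $\tilde\theta_j$ replaces $G_j(r_j)$ by $\tilde G_j=K_j(k_j)/m$ and $\pi_0$ by $\tilde\pi_0=\tilde EY$, with $0/0=0$.

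We study the errors $T_j=e_j\sqrt m(\tilde\theta_j-\theta_j)$, using the following constants.

| $\theta_j$ | $e_j$ | $(a_j,b_j)$ |
|---|---|---|
| *%response* | $r_j$ | $(1,0)$ |
| *%captured.response* | $\pi_0$ | $(1,-\kappa_j)$ |
| *lift* | $r_j\pi_0$ | $(1,-\kappa_j)$ |
| *expected.profit* | $1$ | as in (iv) |

Measures (ii) and (iii) have the same $T_j$, so statements about *lift* cover both. Random vectors are compared through
$$\rho(V,V')=\sup_R|P(V\in R)-P(V'\in R)|,$$
where $R$ ranges over products of closed intervals, bounded or not. This distance is unchanged when coordinates are rescaled.

### 2.3 Relation to the literature

The counts $K_j(k)$ are partial sums of induced order statistics, whose limit theory for one score goes back to Bhattacharya (1974) and Sen (1976). Jiang and Zhao (2014) treat the four LIFT measures and outline intervals that hold simultaneously over the deciles. Ash and Hughes-Oliver (2021) extend this to two correlated rules under the same smoothness conditions. Yuan and Jiang (2025) treat a fixed finite set of classification rules. Vemuri and Srebro (2020) give deviation bounds over classes of scores, which are not distributional approximations.

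For sums of bounded vectors with variances bounded below, Chernozhukov et al. (2022) obtained the rate $(L^5/m)^{1/4}$. Chernozhukov et al. (2026) reached $(\log^3p/m)^{1/2}$ up to a logarithmic factor, which was removed in arXiv:2612.19649. Koike (2021) observed that a common factor improves such bounds, and obtained $(\log^3p/m)^{1/6}$ in its presence. We use his observation.

These theorems, with a remainder bound of Bahadur's (1966) type, yield sufficient conditions for LIFT estimates. In particular, the half of Proposition 2 with $\Theta$ replaced by $\sqrt L$ follows in this way. They do not tell whether the remainder really changes the distribution. Our contributions are the matching lower bounds, the identification of the LIFT measures that always have a common factor, and the joint approximation without smoothness.

## 3 Joint distribution of the estimated LIFT measures

Fix $\tau\in(0,1/2)$ and let $L=\log(pm)$. Constants $C$ depend only on $\tau$.

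The first result assumes no smoothness. Let $(\xi_j^*,\zeta_j^*)_{j\le p}$ be centered normal with the covariance of $(YA_j,-(1-Y)A_j)_{j\le p}$, and define
$$\Psi_j(x,z)=x+\sqrt m\,\big[G_j\big(r_j+(z-x)/\sqrt m\big)-G_j(r_j)\big].$$

**Proposition 1** *Let every $\theta_j$ be a %response. Assume that $P(Y=y,A_j=1)\ge\tau$ for all $j$ and $y=0,1$. Then*
$$\rho\big(T,(\Psi_j(\xi_j^*,\zeta_j^*))_{j\le p}\big)\le C(L^3/m)^{1/4}.$$

A normal law arises when $\Psi_j$ is nearly linear. Let $\beta\in(0,1]$.

**Condition 1:** There are numbers $\Lambda_j$ with $|G_j(r_j+t)-G_j(r_j)-\Lambda_jt|\le|t|^{1+\beta}/\tau$ for all $j$ and $t$.

**Condition 2:** $\pi_0$ and all $r_j$ lie in $[\tau,1-\tau]$, and each $H_j=(Y-\Lambda_j)(a_jA_j+b_j)$ has variance at least $\tau$.

Here $\Lambda_j=G_j'(r_j)\in[0,1]$ is the mean response at the cutoff, so $|H_j|\le1$. Condition 1 is automatic for $|t|\ge\tau$. It holds when $E(Y|U_j=u)$ is $\beta$-Hölder at $u=r_j$ with constant $1/\tau$. Put
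$$\beta_*=\min(\beta,\tfrac12),\quad \varepsilon=\sqrt L\,(L/m)^{\beta_*/2},\quad \gamma=\min_j|\mathrm{corr}(H_j,Y)|,\quad \Theta=\min(1/\gamma,\sqrt L).$$
For $\beta\ge1/2$ we have $\varepsilon=(L^3/m)^{1/4}$. Let $Z$ be centered normal with the covariance of $H=(H_1,\dots,H_p)$.

**Proposition 2** *Under Conditions 1 and 2, for any choice of the $p$ measures,*
$$\rho(T,Z)\le C\,\Theta\,\varepsilon .$$
*(i) If every $\theta_j$ is a %response, then $\gamma\ge2\tau^{3/2}$, so that $\rho(T,Z)\le C\varepsilon$.*

*(ii) If every $\theta_j$ is a lift, then $\gamma$ is within a factor $C$ of $\min_j\Lambda_j|\mathit{lift}_j-1|$.*

**Remark 1** The assumptions of Jiang and Zhao (2014, Proposition 2) imply Conditions 1 and 2 with $p=1$, $\beta=1$ and some $\tau$, so their limit theorem is a special case. A score may also be repeated with different fractions. Including every fraction $k/m\in[\tau,1-\tau]$ at most doubles $L$, so the bound covers entire LIFT charts on any such range where the conditions hold.

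The next result shows that the dependence on $m$, $p$, $\beta$ and $\gamma$ is correct.

**Proposition 3** *There are absolute constants $c,C_0>0$ with the following property. Let $\tau\le10^{-5}$, $\beta\in(0,1]$, $\delta\in[0,10^{-4}]$, $m\ge m_0(\beta)$ and $p\ge m^{C_0}$. Let the $\theta_j$ be all %responses or all lifts. Then some distribution satisfies Conditions 1 and 2, has $r_j=\Lambda_j=1/2$ and $\mathit{lift}_j=1+\delta$ for all $j$, and has*
$$\rho(T,Z)\ge c\min(1,\Theta\varepsilon).$$
*Likewise, for such $\tau$ and $p$ and large $m$, some distribution satisfying the assumption of Proposition 1 makes the distance there at least $c\min\{1,(L^3/m)^{1/4}\}$.*

**Corollary 1** *Fix $\tau\le10^{-5}$ and $\beta$, and let $p$ depend on $m$. The supremum of $\rho(T,Z)$ under Conditions 1 and 2 tends to zero if and only if $\log p=o(m^s)$, where $s$ is as follows.*

| measures | $s$ | $s$ for $\beta\ge1/2$ |
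|---|---|---|
| *%response* | $\beta_*/(1+\beta_*)$ | $1/3$ |
| *lift*, with all $\Lambda_j\lvert \mathit{lift}_j-1\rvert\ge\tau$ | $\beta_*/(1+\beta_*)$ | $1/3$ |
| *lift*, unrestricted | $\beta_*/(2+\beta_*)$ | $1/5$ |

**Remark 2** More smoothness at the cutoff does not help, since for $\beta\ge1/2$ our example has a constant mean response near the cutoff. When $m^{1/5}\ll\log p\ll m^{1/3}$, the linear parts $\mathbb GH_j$ are jointly normal by the results quoted in Section 2.3, but the estimated lifts need not be.

## 4 Confidence intervals

We use the local estimation method and the simultaneous critical value of Jiang and Zhao (2014, Section 4.1 and Appendix A), with a window that does not require knowledge of $\beta$.

Put $k_0=\lceil\sqrt{mL}\rceil$. Let $\tilde\Lambda_j$ be the response rate among the subjects whose rank under $S_j$ lies in $(k_j-k_0,k_j+k_0]$. Let $\tilde A_j$ indicate the top $k_j$ subjects. Define $\tilde H_j$ and $\tilde e_j$ by substituting $\tilde\Lambda_j,\tilde A_j,\tilde\kappa_j,\tilde\pi_0$ in $H_j$ and $e_j$. Let $\tilde\Sigma$ be the covariance of $\tilde H$ under $\tilde E$, with diagonal $\tilde\sigma_j^2$, and put $s_j=\tilde\sigma_j/(\tilde e_j\sqrt m)$.

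Finally, let $\tilde z_\alpha$ be the $1-\alpha$ quantile of $\max_j|\tilde Z_j|/\tilde\sigma_j$, where $\tilde Z\sim N(0,\tilde\Sigma)$ given the data. If a denominator vanishes, define the intervals arbitrarily.

**Proposition 4** *Under Conditions 1 and 2, for every $\alpha\in(0,1)$,*
$$\big|P\big(\theta_j\in\tilde\theta_j\pm\tilde z_\alpha s_j\text{ for all }j\big)-(1-\alpha)\big|\le C\,\Theta\,\varepsilon .$$

Estimating the $\Lambda_j$ and the covariance thus loses nothing in the ranges of Corollary 1. Because the coverage is simultaneous, it includes whichever rule is chosen after looking at the validation data.

## 5 An analytic example

The following distribution is used for Proposition 3. Let $w=10^{-4}$ and split $[0,1]$ into four zones:
$$I_1=[0,\tfrac12-w],\quad I_2=(\tfrac12-w,\tfrac12],\quad I_3=(\tfrac12,\tfrac12+w],\quad I_4=(\tfrac12+w,1].$$
On $[-w,w]$ put $\omega(t)=0$ if $\beta\ge1/2$, and $\omega(t)=|t|^{1+\beta}(1-|t|/w)/16$ if $\beta<1/2$. Then $|\omega'|\le3/16$.

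Let $\mu(u)=1$ on $I_1$ and $\mu(u)=\frac12+\omega'(u-\frac12)$ on $I_2\cup I_3$. On $I_4$ let $\mu$ be the constant in $(0,1]$ that gives $\int_0^1\mu=(1-w)/(1+\delta)$. Take $U$ uniform, $P(Y=1|U)=\mu(U)$ and $r=1/2$. Then
$$G(\tfrac12+t)=\tfrac{1-w}2+\tfrac t2+\omega(t)\ \ (|t|\le w),\qquad \kappa=\tfrac{1+\delta}2,\qquad w\le1-\pi_0\le2w.$$
So Condition 1 holds with $\Lambda=1/2$, and the lift is $1+\delta$. Condition 2 holds because, for both measures,
$$\sigma^2:=E\,\mathrm{var}(H|Y)\ge\pi_0\kappa(1-\kappa)/4\ge0.24^2 .\tag{1}$$
The assumption of Proposition 1 also holds, since $P(Y=0,A=1)=w/2$.

Now form $q$ groups of $n$ rules. Let $Q_y$ be the law of $U$ given $Y=y$. Given $Y$, draw a zone for each group $g$, independently, with the probabilities assigned by $Q_Y$. Given $Y$ and the zones, draw all $U_{g,i}$, $i\le n$, independently from $Q_Y$ conditioned on the zone of group $g$. The scores are $1-U_{g,i}$.

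Each $(Y,U_{g,i})$ has the law of $(Y,U)$. The rules in group $g$ share one action $A_g$ and one $H_g$, so the normal law treats them as identical. But if more than $m/2$ sampled subjects have $A_g=1$, each rule must drop some of them. One of the $n$ rules will drop unusually few responders, and the proof measures this gain.

## 6 Discussions

Under Conditions 1 and 2, we have found the exact worst-case order of the joint normal approximation when $p\ge m^{C_0}$, and hence the exact growth thresholds. For smaller $p$ the upper bounds remain valid, but we do not claim that they are sharp. The constants are not optimized, and fractions or response rates tending to zero are not covered.

The lower bound concerns the usual sample estimates and the approximating laws of Section 3. It does not exclude a modified estimator, or a data-dependent critical value, that works beyond these thresholds.

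## Appendix: Technical proofs

Write $h=\sqrt{L/m}$ and $\varepsilon_0=(L^3/m)^{1/4}=\sqrt m\,h^{3/2}$, so that $\varepsilon=\sqrt L\,h^{\beta_*}$. Since $\Theta\ge1$, the upper bounds are trivial unless $h$ is below a small constant depending on $\tau$, which we assume. Then $1/m\le\varepsilon_0\le\varepsilon$. All $O(\cdot)$ terms are uniform in $j$. Put $\xi_j=\mathbb G(YA_j)$ and $\zeta_j=-\mathbb G((1-Y)A_j)$, so that $\xi_j-\zeta_j=\mathbb GA_j$.

### A representation of the estimates

**Lemma 1** *With probability at least $1-C/m$, for all $j$ and all integers $k\in[1,m]$ with $|k/m-r_j|\le3h$, we have $|\xi_j|+|\zeta_j|+|\mathbb GY|\le C\sqrt L$ and*
$$K_j(k)/m=G_j\big(k/m-\mathbb GA_j/\sqrt m\big)+\xi_j/\sqrt m+O(h^{3/2}).$$

**Proof:** We follow Bahadur's argument. The first claim is Hoeffding's inequality with a union bound.

Let $V$ be $Y$ or $1-Y$, and let $t\in\{0,1/m,\dots,1\}$ satisfy $|t-r_j|\le5h$. Then $V(I(U_j\le t)-A_j)$ has variance at most $5h$. By Bernstein's inequality,
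$$\big|(\tilde E-E)\,V(I(U_j\le t)-A_j)\big|\le Ch^{3/2}\tag{2}$$
except with probability $2e^{-2L}$. There are at most $2p(m+1)$ such events. By monotonicity in $t$, (2) extends to all $t\in[0,1]$ with $|t-r_j|\le4h$, at a cost of $1/m$.

Let $t$ be the $k$th smallest sampled value of $U_j$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $|t-k/m|\le h$ for all $j,k$, except with probability $2pe^{-2L}$. Applying (2) at this $t$ gives
$$k/m=t+\mathbb GA_j/\sqrt m+O(h^{3/2}),\qquad K_j(k)/m=G_j(t)+\xi_j/\sqrt m+O(h^{3/2}).$$
Eliminate $t$, using that $G_j$ is 1-Lipschitz. Q.E.D.

On the event of Lemma 1, the choice $k=k_j$ gives
$$\sqrt m(\tilde G_j-G_j(r_j))=\Psi_j(\xi_j,\zeta_j)+O(\varepsilon_0).\tag{3}$$
Also,
$$T_j=a_j\sqrt m(\tilde G_j-G_j(r_j))+b_j\mathbb GY+O(h\sqrt L).\tag{4}$$
Indeed, (4) has no remainder for measures (i) and (iv). For (ii) and (iii), $T_j$ is the main term, which is $O(\sqrt L)$, multiplied by $\pi_0/\tilde\pi_0=1+O(h)$.

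Under Condition 1, $\Psi_j(\xi_j,\zeta_j)=\mathbb G((Y-\Lambda_j)A_j)+O(\sqrt m\,h^{1+\beta})$. Therefore
$$T_j=\mathbb GH_j+O(\varepsilon).\tag{5}$$

### Normal approximation

Say that a function $M$ and a centered normal vector $Z$ have *density bound* $B$ if
$$P\big(y<M(sZ+v)\le y+u\big)\le Bu/s\quad\text{for all } y,\ v,\ u>0,\ 0<s\le1.$$
Bounded rectangles suffice in the definition of $\rho$. Such a rectangle is $\{M_R\le0\}$, where $M_R(x)=\max_j\max(x_j-l_j',\,l_j-x_j)$.

**Lemma 2** *(a) Under Conditions 1 and 2, $M_R$ and $Z$ have density bound $C\min\{1/\gamma,\sqrt{\log(2p)}\}$.*

*(b) Under the assumption of Proposition 1, $M_R\circ(\Psi_j)_j$ and $(\xi^*,\zeta^*)$ have density bound $C$.*

**Proof:** (a) Nazarov's inequality (see Koike 2021, Lemma 2.1) states that a centered normal $V\in\mathbb R^d$ with all standard deviations at least $\sigma_0$ satisfies
$$P\big(0\le\max_j(V_j-y_j)\le u\big)\le u(\sqrt{2\log d}+2)/\sigma_0 .$$
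Applied to $(sZ,-sZ)$, this gives the bound $C\sqrt{\log(2p)}$.

For the other bound, let $(Z,N)$ be normal with the covariance of $(H,Y/\mathrm{sd}(Y))$. Then $Z=\lambda N+Z'$, with $Z'$ independent of $N$ and $|\lambda_j|\ge\gamma\sqrt\tau$. Given $Z'$, the variable $M_R(sZ+v)$ is the maximum of two functions of $N$. One increases and the other decreases, each at rate at least $s\gamma\sqrt\tau$. If the maximum lies in $(y,y+u]$, so does one of the two. This confines $N$ to two intervals of length at most $u/(s\gamma\sqrt\tau)$.

(b) Both $\mathrm{cov}(YA_j,Y)=(1-\pi_0)P(Y=1,A_j=1)$ and $\mathrm{cov}(-(1-Y)A_j,Y)=\pi_0P(Y=0,A_j=1)$ are at least $\tau^2$. Each $\Psi_j$ is nondecreasing in both arguments, and $\Psi_j(x+t,z+t)=\Psi_j(x,z)+t$. Hence it increases in the corresponding factor $N$ at rate at least $s\tau^2$, and the same argument applies. Q.E.D.

The two properties of $\Psi_j$ just used also show that it is 1-Lipschitz in the maximum norm.

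The next lemma uses the smooth maximum and the localization of its derivatives, as in Chernozhukov et al. (2022), together with the symmetry argument for exchangeable pairs of Fang and Koike (2022). We prove it because we need nonlinear $\psi_j$ and explicit dependence on $B$.

**Lemma 3** *Let $M=\max_j\psi_j$ involve at most $d$ functions and at most $d$ variables, and put $\ell=\log(3d)$. Suppose each $\psi_j$ depends on at most two variables and is 1-Lipschitz in the maximum norm. Suppose $M$ and $Z\sim N(0,\Sigma)$ have density bound $B$. Then $\sup_y|P(M(W)\le y)-P(M(Z)\le y)|$ is at most an absolute constant times*

*(a) $B(\ell^3/m)^{1/4}$, if $W=m^{-1/2}\sum_{i\le m}X_i$ with $X_i$ iid, centered, of covariance $\Sigma$, and with coordinates in $[-2,2]$;*

*(b) $B\sqrt{\Delta\ell}$, if $W\sim N(0,\Sigma')$ and all entries of $\Sigma'-\Sigma$ are at most $\Delta$ in absolute value.*

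**Proof:** Let $u>0$ and $\nu=\ell/u$. Write $\|\nabla^kf\|$ for the sum of the absolute values of all $k$th partial derivatives, $1\le k\le4$.

Convolve each $\psi_j$ with a smooth probability kernel of radius $1/\nu$ in its own variables. The result $\bar\psi_j$ is within $1/\nu\le u$ of $\psi_j$, and $\|\nabla^k\bar\psi_j\|\le C\nu^{k-1}$. The function $\nu^{-1}\log\sum_je^{\nu z_j}$ obeys the same derivative bounds. This is because its gradient is a probability vector $(w_j)$ with $\partial_kw_j=\nu w_j(I(j=k)-w_k)$. By the chain rule, $F=\nu^{-1}\log\sum_je^{\nu\bar\psi_j}$ satisfies $\|\nabla^kF\|\le C\nu^{k-1}$. Also $|F-M|\le2u$.

Let $f=\phi((F-y)/u)$, where $\phi$ is smooth, nonincreasing, equal to 1 on $(-\infty,2]$ and to 0 on $[3,\infty)$. Then
$$I(M\le y)\le f\le I(M\le y+5u),\qquad \|\nabla^kf\|\le C\nu^{k-1}u^{-1}I(y<M\le y+5u).$$
So for every $v$ and $0\le t<1$,
$$E\|\nabla^kf(\sqrt{1-t}\,Z+v)\|\le CB\nu^{k-1}/\sqrt{1-t}.\tag{6}$$
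Take $Z$ independent of $W$, and let $W_t=\sqrt t\,W+\sqrt{1-t}\,Z$. Gaussian integration by parts gives
$$2\tfrac{d}{dt}Ef(W_t)=t^{-1/2}E[W\cdot\nabla f(W_t)]-E\langle\Sigma,\nabla^2f(W_t)\rangle.\tag{7}$$

(a) Let $X_i'$ be independent copies of the $X_i$, and put
$$D_i=(X_i'-X_i)/\sqrt m,\qquad \chi_i(s)=D_i\cdot\nabla f(W_t+s\sqrt t\,D_i).$$
Exchanging $X_i$ and $X_i'$ turns $\chi_i(s)$ into $-\chi_i(1-s)$. Thus $E\chi_i(1)=-E\chi_i(0)$ and $E\chi_i'(1)=E\chi_i'(0)$. Since $X_i'$ is centered and independent of $W_t$, the trapezoidal rule for $\int_0^1\chi_i'$ yields
$$\frac{E[X_i\cdot\nabla f(W_t)]}{\sqrt m}=\frac{E[\chi_i(1)-\chi_i(0)]}2=\frac{E\chi_i'(0)}2+O\Big(\int_0^1E|\chi_i'''(s)|\,ds\Big).$$
Here $\chi_i'(0)=\sqrt t\,D_i^\top\nabla^2f(W_t)D_i$, and $|\chi_i'''(s)|\le Ct^{3/2}m^{-2}\|\nabla^4f(W_t+s\sqrt tD_i)\|$.

Sum over $i$. The right side of (7) becomes $E\langle\hat\Sigma-\Sigma,\nabla^2f(W_t)\rangle$ plus the remainders, where $\hat\Sigma=\frac12\sum_iD_iD_i^\top$ has mean $\Sigma$. Hoeffding's inequality gives $E\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le C\sqrt{\ell/m}$. Apply (6) conditionally on all $X_i,X_i'$, and integrate over $t$:
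$$|Ef(W)-Ef(Z)|\le CB\big(\nu\sqrt{\ell/m}+\nu^3/m\big).$$
For $u=(\ell^3/m)^{1/4}$, both terms in parentheses equal $u$. Hence $P(M(W)\le y)\le P(M(Z)\le y)+CBu$. Replacing $y$ by $y-5u$ in $f$ gives the opposite inequality.

(b) Now (7) equals $E\langle\Sigma'-\Sigma,\nabla^2f(W_t)\rangle$, so $|Ef(W)-Ef(Z)|\le CB\nu\Delta$. Take $u=\sqrt{\Delta\ell}$ and conclude as before. Q.E.D.

**Proof of Proposition 1:** By Lemmas 2(b) and 3(a), the distribution functions of $M_R((\Psi_j(\xi_j,\zeta_j))_j)$ and $M_R((\Psi_j(\xi_j^*,\zeta_j^*))_j)$ differ by at most $C\varepsilon_0$. The latter function is $C$-Lipschitz. By (3), $M_R(T)$ is within $C\varepsilon_0$ of the former variable, except with probability $C/m$. Q.E.D.

**Proof of Proposition 2:** Lemmas 2(a) and 3(a) give
$$\rho(\mathbb GH,Z)\le C\min\{1/\gamma,\sqrt{\log(2p)}\}\,\big(\log^3(2p)/m\big)^{1/4}.\tag{8}$$
By (5) and Lemma 2(a), replacing $\mathbb GH$ by $T$ costs at most $C\Theta\varepsilon+C/m$. This proves the main bound.

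For (i), drop the index $j$ and write $G=G(r)$. Then
$$\mathrm{cov}(H,Y)=(1-\pi_0)(1-\Lambda)G+\pi_0\Lambda(r-G)\ge\tau\big[(1-\Lambda)^2G+\Lambda^2(r-G)\big]=\tau EH^2 .$$
So $\mathrm{corr}(H,Y)\ge2\tau\,\mathrm{sd}(H)\ge2\tau^{3/2}$.

For (ii), $E[Y(A-\kappa)]=0$, and therefore
$$\mathrm{cov}(H,Y)=\Lambda\pi_0E[(1-Y)(A-\kappa)]=\Lambda\pi_0(r-\kappa)=-\Lambda\pi_0r(\mathit{lift}-1).$$
Condition 2 finishes the proof. Q.E.D.

### The lower bound

**Proof of Proposition 3:** We use the example of Section 5, in which $\gamma$ does not depend on $p$. We may take $\tau=10^{-5}$, so all constants $C$ are absolute. Throughout, $m$ is large in terms of $\beta$.

Repeating a rule does not change $\rho$. The quantity $\Theta\varepsilon$ is at most 1 at $p=\lceil m^{C_0}\rceil$, and grows by a factor of at most 3 when $p$ increases by one. So we may decrease $p$ and assume $\Theta\varepsilon\le1$. Then $L\le m^{1/3}$.

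Let $\eta\le1/10$ be a positive absolute constant, to be fixed in Step 4, and let $C_0=1/\eta$. Take
$$q=\lceil e^{\eta L}\rceil,\qquad n=\lfloor p/q\rfloor,\qquad \ell=\log q,$$
and fill any remaining coordinates with repetitions. Then $\log m\le\eta L\le\ell\le2\eta L$ and $n\ge e^{L/2}$. Put $\Theta_q=\min(1/\gamma,\sqrt\ell)$ and
$$u=\begin{cases}(\ell L^2/m)^{1/4}/30,&\beta\ge1/2,\\ \sqrt\ell\,(\ell/m)^{\beta/2}/300,&\beta<1/2.\end{cases}$$
We have $\eta\varepsilon/300\le u\le\varepsilon\le1/\Theta_q$ and $\Theta_q\ge\sqrt\eta\,\Theta$.

*Step 1: the normal maximum.* The $H_g$ are iid given $Y$. Hence $Z_{g,i}=\lambda N_0+\sigma N_g$ with independent standard normal $N_0,\dots,N_q$. Here $0.24\le\sigma\le1/4$, by (1) and $\mathrm{var}(H|Y)=\mathrm{var}(A|Y)/4$. Because $Y$ is binary, $\lambda^2=\mathrm{var}\,E(H|Y)=\gamma^2\mathrm{var}H\le\gamma^2$.

Let $\bar\Phi$ be the normal upper tail and let $\bar\Phi(x_q)=1/q$, so $x_q\ge\sqrt\ell\ge3$. The inequality $\bar\Phi(x+t)\le e^{-xt}\bar\Phi(x)$, for $x,t\ge0$, gives
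$$P\big(|\max_{g\ge1}N_g-x_q|>3/x_q\big)\le e^{-3}+\exp(-e^2).$$
Also $P(|N_0|>2)<0.05$. So $\max Z$ lies within $3/\Theta_q$ of $\sigma x_q$ with probability at least $1/2$. Cover this range by at most $7/(\Theta_qu)$ intervals of length $u$. One of them provides an $x\ge\sqrt\ell/5$ with
$$P(x<\max Z\le x+u)\ge\Theta_qu/14.\tag{9}$$

*Step 2: a large linear part forces a large sample count.* With $b=0$ or $b=-\kappa$,
$$\mathbb GH_g=\tfrac12\mathbb GA_g-\mathbb G[(1-Y)(A_g+b)].$$
The variable in brackets is bounded by 1 and has variance at most $2w$. By Bernstein's inequality, the last term is at most $\sqrt\ell/20$ in absolute value for all $g$, except with probability $2qe^{-5\ell}\le1/m$. Outside that exception,
$$\mathbb GH_g>x\quad\text{implies}\quad\mathbb GA_g\ge\sqrt\ell/4.\tag{10}$$

*Step 3: a large count produces a gain.* We claim that, except with probability $C/m$, for all $g$,
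$$\mathbb GA_g\ge\sqrt\ell/4\quad\text{implies}\quad\max_iT_{g,i}\ge\mathbb GH_g+u.\tag{11}$$

Suppose first that $\beta<1/2$. On the event of Lemma 1, $|\mathbb GA_g|/\sqrt m\le w/2$. By (3) and (4),
$$T_{g,i}-\mathbb GH_g=\sqrt m\,\omega(-\mathbb GA_g/\sqrt m)+O(\varepsilon_0)\ge\sqrt\ell\,(\ell/m)^{\beta/2}/256-C\varepsilon_0.$$
Since $\varepsilon_0=o(u)$, this proves (11).

Now let $\beta\ge1/2$, and condition on all responses and zones. By Hoeffding's inequality, except with probability $C/m$, every group has $|\mathbb GA_g|\le C\sqrt L$, and its zone $I_2$ holds $wm/2+O(\sqrt{mL})$ subjects with each value of $Y$.

Fix $g$ with $\mathbb GA_g\ge\sqrt\ell/4$, and let $D=m\tilde EA_g-\lfloor m/2\rfloor$. Then $\sqrt{m\ell}/4\le D\le C\sqrt{mL}$. Both $Q_0$ and $Q_1$ have constant density on $I_2$. So rule $(g,i)$ contacts all subjects with $A_g=1$ except a uniformly random set of $D$ subjects in zone $I_2$, independently over $i$. Let $R_i$ count the responders in that set.

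When the set is drawn one subject at a time, each draw is a responder with conditional probability at most $s=\frac12+Ch$. Thus $R_i$ is stochastically smaller than $\mathrm{Bin}(D,s)$. Let $k=\lfloor D/2-\sqrt{DL}/10\rfloor$. Because $L/D\to0$ and $D/m\to0$, we have $k\ge0$ and $|k/D-s|\le\sqrt{L/D}/8$.

We use the standard bound $P(\mathrm{Bin}(D,s)=k)\ge(D+1)^{-1}e^{-D\,\mathrm{KL}(k/D,s)}$. The Bernoulli divergence satisfies $\mathrm{KL}(t,s)\le(t-s)^2/(s(1-s))$, and $s(1-s)\ge1/5$. Hence
$$P(R_i\le k)\ge m^{-1}e^{-5L/64}\ge e^{-L/4}.$$
As $n\ge e^{L/2}$, every such group contains a rule with $R_i\le k$, except with probability $q\exp(-e^{L/4})\le1/m$. For that rule,
$$\sqrt m(\tilde G_{g,i}-G(\tfrac12))-\mathbb G[(Y-\tfrac12)A_g]=\frac{\mathbb GA_g}2-\frac{R_i}{\sqrt m}\ge\frac{D/2-1-k}{\sqrt m}\ge\frac{(\ell L^2/m)^{1/4}}{20}-\frac1{\sqrt m}.$$
Since $h\sqrt L=o(u)$, (4) gives (11).

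*Step 4: conclusion.* By (10) and (11), $\max_g\mathbb GH_g>x$ implies $\max T>x+u$, except with probability $C/m$. Apply (8) to the $q$ variables $H_g$ only. With an absolute constant $C_1$ that does not depend on $\eta$,
$$P(\max T\le x+u)\le P(\max Z\le x)+C_1\Theta_q(\ell^3/m)^{1/4}+C/m.$$
Together with (9), this gives
$$\rho(T,Z)\ge\Theta_q\big[u/14-C_1(\ell^3/m)^{1/4}\big]-C/m.$$
The ratio $(\ell^3/m)^{1/4}/u$ is at most $30\sqrt{2\eta}$ when $\beta\ge1/2$, and tends to zero when $\beta<1/2$. Fix $\eta$ with $30C_1\sqrt{2\eta}\le1/28$. Then $\rho(T,Z)\ge\Theta_qu/28-C/m\ge c\,\Theta\varepsilon$.

For the last assertion take $\beta=1$ and *%response*. Then $\Psi_j(x,z)=(x+z)/2$ whenever $|x-z|\le w\sqrt m$. So the approximating law in Proposition 1 is within $2qe^{-2w^2m}\le1/m$ of that of $Z$, and the bound carries over. Q.E.D.

**Proof of Corollary 1:** We have $\varepsilon\to0$ exactly when $\log p=o(m^{\beta_*/(1+\beta_*)})$, and $\sqrt L\,\varepsilon\to0$ exactly when $\log p=o(m^{\beta_*/(2+\beta_*)})$. Sufficiency follows from Proposition 2. If the growth condition fails, then $\log p/m^s$ is bounded below along a subsequence, on which eventually $p\ge m^{C_0}$. Apply Proposition 3, with $\delta=10^{-4}$ for the first two rows and $\delta=0$ for the third. Q.E.D.

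### The confidence intervals

**Proof of Proposition 4:** Let $\Sigma$ be the covariance of $H$, with diagonal $\sigma_j^2$, and let $\Sigma^\circ$ be its covariance under $\tilde E$. Work on the event where Lemma 1 holds and all entries of $\Sigma^\circ-\Sigma$ are $O(h)$. By Hoeffding's inequality it has probability at least $1-C/m$.

Apply Lemma 1 at $k_j\pm k_0$ and subtract. Condition 1 then gives $\tilde\Lambda_j=\Lambda_j+O(h^{\beta_*})$. The sets indicated by $A_j$ and $\tilde A_j$ are nested, so $\tilde E(\tilde A_j-A_j)^2=|k_j/m-\tilde EA_j|=O(h)$. Also $\tilde\kappa_j-\kappa_j$ and $\tilde e_j/e_j-1$ are $O(h)$. Therefore
$$\tilde E(\tilde H_j-H_j)^2=O(h^{2\beta_*}),\qquad\tilde\sigma_j=\sigma_j+O(h^{\beta_*}).\tag{12}$$

Since $T_j=O(\sqrt L)$, the statistic $V=\max_j|\tilde\theta_j-\theta_j|/s_j$ equals $\max_j|T_j|/\sigma_j+O(\varepsilon)$. Let $F$ be the distribution function of $\max_j|Z_j|/\sigma_j$. It is $C\Theta$-Lipschitz by Lemma 2(a). By Proposition 2, the distribution function of $V$ is uniformly within $C\Theta\varepsilon$ of $F$.

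Given the data, take iid standard normal $N_i$ and set
$$\tilde Z=m^{-1/2}\sum_iN_i(\tilde H^{(i)}-\tilde E\tilde H),\qquad Z^\circ=m^{-1/2}\sum_iN_i(H^{(i)}-\tilde EH),$$
where the superscript labels the subject. By (12), each $\tilde Z_j/\tilde\sigma_j-Z_j^\circ/\sigma_j$ is centered normal with standard deviation $O(h^{\beta_*})$. All of these are $O(\varepsilon)$, except with conditional probability $1/m$. Lemma 3(b), with $\Delta=Ch$, gives $\rho(Z^\circ,Z)\le C\Theta\varepsilon_0$ given the data.

Thus the conditional distribution function of $\max_j|\tilde Z_j|/\tilde\sigma_j$, which is continuous, is within $\Delta'=C\Theta\varepsilon$ of $F$. It follows that $|F(\tilde z_\alpha)-(1-\alpha)|\le\Delta'$. On our event, therefore,
$$\{F(V)<1-\alpha-\Delta'\}\subset\{V\le\tilde z_\alpha\}\subset\{F(V)\le1-\alpha+\Delta'\}.$$
Both outer events have probability $1-\alpha+O(\Theta\varepsilon)$. Q.E.D.
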